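# The Minimax Rate of Convex Optimization from Noisy Gradient Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate is determined for convex optimization from noisy signs of partial derivatives, where the reliability of each sign is known only up to a factor that may vary with the query. Ramdas and Singh (2013) attained the first-order rate $T^{-k/(2k-2)}$, up to logarithms, for $k$-uniformly convex functions. They assumed a flatness condition that fails even for $\|x\|^k$ when $k>2$, and left open what is achievable without it. We show that for $L$-smooth functions in any fixed dimension $d\ge2$, and for every $k>2$ including plain convexity, the minimax error after $T$ queries is of order $\min\{1,\log^{d-1}(LT)/T\}^{k/(2k-2)}$. Ordinary smoothness therefore suffices for the first-order exponent, but every additional dimension costs one logarithmic factor in samples. Without a smoothness bound, no algorithm is uniformly consistent. Polynomial dependence on $d$ is recovered when the reliability is known to relative accuracy $1/\mathrm{poly}(d,\log LT)$.

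## 1 Introduction

### 1.1 Optimization from Gradient Signs

Consider minimizing an unknown convex function $f$ when each experiment returns one bit. The learner names a point $x$ and a coordinate $i$, and receives $S\in\{-1,+1\}$ with
$$\mathbb E[S]=c_i(x)\,\partial_i f(x).\tag{1}$$
The factor $c_i(x)$ is unknown and lies between two positive constants. This is the stochastic sign oracle of Ramdas and Singh [1].

Such feedback arises when only the sign of a noisy partial derivative is recorded. For example, adding noise uniform on $[-1/c_i(x),1/c_i(x)]$ to a bounded derivative and taking the sign gives (1). The dependence of $c_i$ on $x$ expresses that the noise level changes over the domain.

With unbiased stochastic gradients, the optimal error for $k$-uniformly convex functions is $T^{-k/(2k-2)}$ [2, 3]. The question is how much of this performance survives when only signs are observed.

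### 1.2 From One Dimension to Many

In one dimension the problem is active learning of a threshold [4], and the unknown factor does no harm. In higher dimensions it distorts the direction of the gradient. Near a narrow valley, a small relative distortion of the slope of the walls can exceed the whole slope of the floor. Averaging does not remove this error.

Ramdas and Singh run an active learner along random coordinates and obtain $\tilde O(T^{-k/(2k-2)})$. Their analysis assumes *local $k$-strong smoothness*: on every coordinate line, the derivative is at most a constant times the $(k-1)$-th power of the distance to the minimizer on that line. For $k=2$ this follows from ordinary smoothness. For $k>2$ it forbids curvature at every coordinate-wise minimizer. The standard example $\|x\|_2^k$ violates it on every coordinate line that misses the origin.

They note that under ordinary smoothness their algorithm is consistent but slower, and they leave the nonsmooth case unresolved. The usual descent analysis of sign methods [5, 6], combined with a Łojasiewicz inequality as in [7], gives $T^{-k/(3k-4)}$. This is $T^{-1/3}$ for plain convex functions. We know of no better earlier guarantee under (1).

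### 1.3 Main Results

Write $\nu=k/(2k-2)$. Plain convexity is denoted by $k=\infty$, with $\nu=1/2$. For fixed $d\ge2$ and $k>2$, we show that the minimax error is
$$\Theta\left(\min\left\{1,\frac{\log^{d-1}(LT)}{T}\right\}^{\nu}\right).$$

The upper bound (Theorem 1) removes the flatness condition of [1]. With one more logarithm, a single policy adapts to all degrees of uniform convexity.

The lower bound (Theorem 2) holds for randomized policies and for any fixed uncertainty in $c_i(x)$, however small. Letting $L\to\infty$ answers the nonsmooth question in the negative, already in dimension two.

Finally, if the factors $c_i(x)$ are known to relative accuracy of order $1/(d\log^4(dLT))$, the overhead becomes polynomial in $d$ and $\log(LT)$ (Theorem 3).

### 1.4 Related Work

Sign-based gradient methods are studied in [5, 6, 8]. The nonsmooth counterexample of [8] concerns one particular method. Biased and relatively inexact gradients are treated in [9, 10], and [11] gives lower bounds for gradient methods under adversarial relative error. In (1) the bias is fixed in advance, preserves every sign, and is accompanied by sampling noise. Comparison oracles [12] differ in that they can probe arbitrary directions.

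Our algorithm builds on nested bisection, which Nesterov proposed for convex functions on a square; see [13] and its multidimensional extension [14]. Those methods solve inner problems to very high accuracy, which is too costly under sampling noise. We use overlapping cuts, so that the gradient tolerance shrinks only by a constant factor per dimension. Geometric precision schedules appear in [3] and, for driving a low-dimensional stochastic routine, in [15]. Our line search is probabilistic bisection [16, 17], with candidates taken from quantiles of the visited points as in [18].

Foster et al. [19] used noisy binary search [20] to show that finding a small gradient costs a logarithmic factor. Nested searches also underlie the two-dimensional lower bound for Tarski fixed points [21]. Our lower bound nests $d-1$ searches inside one convex function. Theorem 3 uses recursive regularization [22, 19] and accuracy certificates for cutting planes [23].

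## 2 Problem Formulation

### 2.1 The Objective Function and the Oracle

Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and let $\|\cdot\|$ be the Euclidean norm. Fix $L\ge1$, $k\in[2,\infty)$ and $\lambda\in(0,1]$. The class $\mathcal F(k,\lambda,L)$ consists of the functions on $\mathcal X$ with $L$-Lipschitz gradient, $\|\nabla f\|_\infty\le1/2$, and
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\lambda\|y-x\|^k\qquad(x,y\in\mathcal X).\tag{2}$$
For $k=\infty$ the last term is omitted.

An oracle with *distortion* $\alpha\in[0,1)$ is given by measurable functions $c_i:\mathcal X\to[1-\alpha,1+\alpha]$. It answers a query $(x,i)$ with a fresh sign of mean $h_i(x)=c_i(x)\partial_if(x)$. Centering the factors at $1$ only fixes the scale of $f$.

### 2.2 Error and Stationarity Measures

A policy makes at most $T\ge3$ adaptive, possibly randomized, queries and outputs $\hat x\in\mathcal X$. The minimax error is
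$$\mathcal E_T=\inf_{\text{policies}}\ \sup_{f,\,c}\ \Big(\mathbb E f(\hat x)-\min_{\mathcal X}f\Big).$$

A *box* $B\subseteq\mathcal X$ is a product of closed intervals. A coordinate is *free* if its interval has positive length. A point $y\in B$ is *$\rho$-stationary in $B$* if
$$\partial_if(y)(z_i-y_i)\ge-\rho|z_i-y_i|\qquad\text{for all } i\text{ and all }z\in B.\tag{3}$$
If $y$ is $\rho$-stationary in $\mathcal X$ and $z$ minimizes $f$, then (2) and (3) give
$$f(y)-f(z)\le\rho\|y-z\|_1,\qquad \|y-z\|\le(\sqrt d\,\rho/\lambda)^{1/(k-1)}\quad(k<\infty).\tag{4}$$

## 3 Recursive Slicing

This section describes a procedure $\mathrm{Solve}(B,\rho)$ that finds a $\rho$-stationary point in $B$, for $\rho\in(0,1]$. Throughout, $a=1-\alpha$, $\zeta=a\rho/4$, and $m$ is an integer confidence parameter.

To *estimate $h_i(y)$ within $\zeta$* is to average $\lceil2m/\zeta^2\rceil$ answers. By Hoeffding's inequality, this fails with probability at most $2e^{-m}$.

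### 3.1 The One-Dimensional Routine

Suppose $B$ has one free coordinate $i$, with interval $[l,u]$. Let $y(s)\in B$ be the point whose $i$-th coordinate is the projection of $s$ on $[l,u]$. In this case Solve runs the following line search.

1. Start with the uniform density on $[l-1,u+1]$.
2. Repeat $400m$ times. Let $s$ be the median of the density, and sum $\lceil10/(a\zeta)^2\rceil$ answers at $y(s)$. If the sum is positive, multiply the density by $3/2$ to the left of $s$ and by $1/2$ to the right. Otherwise do the reverse.
3. Sort the medians and take those of ranks $100m$, $200m$ and $300m$. At the three corresponding points $y$, obtain an estimate $\hat h$ of $h_i(y)$ within $\zeta$. Return the point with the least score $\hat h_+\mathbb 1\{y_i>l\}+\hat h_-\mathbb 1\{y_i<u\}$, where $\hat h_\pm=\max\{\pm\hat h,0\}$.

### 3.2 The Recursion

With two or more free coordinates, Solve maintains a cube of center $x$ and radius $r$ that contains an exact minimizer over $B$. It shrinks the cube by solving problems on slices through $x$.

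> **Algorithm 1:** $\mathrm{Shrink}(B,x,r,\rho)$
>
> 1. Set $W=\{y\in B:\|y-x\|_\infty\le2r\}$ and $x'=x$.
> 2. For each free coordinate $i$:
>    - Compute $y=\mathrm{Solve}(\{v\in W:v_i=x_i\},\,\zeta/(12d))$.
>    - Obtain an estimate $\hat h$ of $h_i(y)$ within $\zeta$.
>    - If $|\hat h|\le2\zeta$, return $y$ as *stationary*. Otherwise set $x'_i=x_i-(r/4)\operatorname{sign}\hat h$.
> 3. Return the projection of $x'$ on $B$ as the *new center*.

> **Algorithm 2:** $\mathrm{Solve}(B,\rho)$ with at least two free coordinates
>
> 1. Let $x$ be the center of $B$ and set $r=1$.
> 2. While $r>\zeta/(2L\sqrt d)$, call $\mathrm{Shrink}(B,x,r,\rho)$. If it returns a stationary point, return that point. Otherwise replace $x$ by the new center and $r$ by $3r/4$.
> 3. Set $y=x$. For each free $i$, obtain an estimate $\hat h$ of $h_i(x)$ within $\zeta$, and set $y_i=x_i-r\operatorname{sign}\hat h$ if $|\hat h|>2\zeta$. Return the projection of $y$ on $B$.

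## 4 The Precision Schedule and the Upper Bound

Small function error can be reached more cheaply than stationarity. Given a target $\epsilon\in(0,1)$, set
$$\rho(r)=\max\left\{\frac{\epsilon}{3dr},\ \frac{\lambda(r/2)^{k-1}}{\sqrt d}\right\},\tag{5}$$
omitting the second term when $k=\infty$.

The policy starts from $x=0$, $r=1$ and repeatedly calls $\mathrm{Shrink}(\mathcal X,x,r,\rho(r))$. If the call returns a stationary point while the first term attains the maximum in (5), the policy outputs that point. Otherwise it replaces $x$ by the returned point and $r$ by $3r/4$. It outputs $x$ once $r\le\epsilon/d$.

**Theorem 1.** *Let $d\ge2$, $k\in[2,\infty]$ and $\alpha<1$. For a suitable $\epsilon$, the above policy has expected error at most*
$$C\min\{1,\log^{d-1}(LT)/T\}^{\nu},$$
*where $C$ depends only on $d,k,\lambda,\alpha$. A policy that knows neither $k$ nor $\lambda$ attains the same bound with $\log^d$ in place of $\log^{d-1}$.*

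Under (5), precision first increases and then decreases as the cube shrinks. The stages near $r=\epsilon^{1/k}$ account for a constant fraction of the cost. The outer loop therefore contributes no logarithm.

*Proof outline.* The argument rests on two lemmas.

**Lemma 1.** *If $m\ge\log(4L/\zeta)$, the line search uses $O(m/(a^4\rho^2))$ queries and returns a $\rho$-stationary point with probability at least $1-7e^{-m}$.*

**Lemma 2.** *Let $z$ minimize $f$ over $B$, and let $x\in B$ satisfy $\|x-z\|_\infty\le r$. Suppose the estimates and recursive calls in $\mathrm{Shrink}(B,x,r,\rho)$ succeed. Then a point returned as stationary is $\rho$-stationary in $B$ and within $\ell_\infty$ distance $3r$ of $z$. A new center is within $\ell_\infty$ distance $3r/4$ of $z$.*

It follows that Solve uses $O(m^p/\rho^2)$ queries with $p$ free coordinates. The policy only calls it with $p\le d-1$. Appendix A gives the complete proof. ∎

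## 5 The Lower Bound

**Theorem 2.** *Let $d\ge2$ and $k\in(2,\infty]$. There are $c,\lambda_0,T_0>0$, depending only on $d$ and $k$, such that for all $\lambda\le\lambda_0$, $L\ge1$, $T\ge T_0$ and $1/\log(LT)\le\alpha<1$,*
$$\mathcal E_T\ge c\left(\alpha^{2(d-1)}\min\{1,\log^{d-1}(LT)/T\}\right)^{\nu}.$$

For fixed $\alpha>0$, this matches Theorem 1 up to constants independent of $T$ and $L$. Taking $L\to\infty$ shows that the minimax error over differentiable, Lipschitz, uniformly convex functions does not tend to zero.

*Proof outline.* The hard function has $d-1$ nested trenches. The floor of the deepest one has a slope $\pm\gamma$ whose sign the learner must find. Each trench is much narrower than the one containing it, and its position varies randomly from place to place.

The factors $c_i(x)$ are chosen so that, outside a trench, its walls hide all wider trenches and the final slope. Locating the narrowest trench at one place then costs order $\log(LT)/\gamma^2$ queries. Locating any other trench requires locating the next narrower one at order $\log(LT)$ places.

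The main difficulty is that the learner may try to cancel the slope of one wall against another. We prevent this by shaping each cross-section according to the order in which a finite family of directional derivatives vanish. Appendix B gives the complete proof. ∎

## 6 Nearly Calibrated Oracles

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $\alpha\le c/(d\log^4(dLT))$, then a policy that knows neither $k$ nor $\lambda$ has expected error at most*
$$C\big(d^4\log^5(dLT)/T\big)^{\nu},$$
*where $C$ depends only on $k$ and $\lambda$.*

By Theorem 2, the power of the logarithm grows linearly in $d$ whenever $\alpha\ge(\log T)^{-1/2+\eta}$ for a fixed $\eta>0$. A power independent of $d$ thus becomes attainable at an inverse-polylogarithmic level of distortion.

*Proof outline.* A gradient can be measured with small absolute bias wherever it is not too large. We reduce finding a point with gradient $\tau$ to a few searches for points with a much larger gradient. Those searches are cheap enough for the recursion to sum geometrically. Appendix C gives the complete proof. ∎

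## 7 Discussions

**Real-Valued Feedback.** Theorems 1 and 3 use only the mean of the answers and Hoeffding's inequality. They apply equally to sub-Gaussian derivative estimates with the multiplicative bias (1).

**Remaining Gaps.** Our tight rate is for fixed dimension. The constants in Theorems 1 and 2 deteriorate at least exponentially in $d$. We do not determine the rate when $d$ grows with $T$ at constant $\alpha$, the exact dependence on $\alpha$, or whether adaptation requires the extra logarithm. The lower bound also relies on a noise level that varies with $x$.

## Appendix A: Proof of Theorem 1

We derive the theorem from Lemmas 1 and 2, which are proved afterwards. Constants may depend on $d$ and $\alpha$, and, where the schedule (5) or the final error is concerned, on $k$ and $\lambda$.

Take $m=\lceil C\log(LT)\rceil$. Every tolerance used below is at least $c/T$, so Lemma 1 applies. All query counts are deterministic upper bounds. There are at most $T$ estimates and line searches, so all succeed with probability at least $1-7Te^{-m}\ge1-1/T$. The range of $f$ is at most $d$, so failure adds at most $d/T$ to the expected error. We assume success from now on.

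**Correctness of Solve.** We use induction on the number $p$ of free coordinates. Lemma 1 covers $p=1$. For $p\ge2$, Lemma 2 shows that an early return is correct, and that otherwise a minimizer $z$ stays within $\ell_\infty$ distance $r$ of $x$.

In the final step, the gradients at $y$ and $z$ differ from $\nabla f(x)$ by at most $L\sqrt d\,r\le\zeta/2$. If $|\hat h|\le2\zeta$, then $|\partial_if(y)|\le3\zeta/a+\zeta/2\le\rho$.

If $\hat h>2\zeta$, then $\partial_if(x)>\zeta/2$, so $\partial_if$ is positive at both $y$ and $z$. Hence $z_i$ is the lower endpoint of its interval. Since $x_i-r\le z_i$, so is $y_i$, and (3) holds for $i$. The case $\hat h<-2\zeta$ is symmetric.

**Cost of Solve.** The loop runs $O(m)$ times. Each pass makes at most $d$ recursive calls, at a tolerance smaller by a constant factor, and at most $d$ estimates. The cost is therefore $O(m^p/\rho^2)$.

**Correctness of the policy.** A minimizer $z$ always lies within $\ell_\infty$ distance $r$ of $x$. For a new center this is Lemma 2. For a stationary point returned under the second term of (5), inequality (4) gives distance at most $r/2$.

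A stationary point returned under the first term has error at most $3dr\rho(r)=\epsilon$, by (4). An output with $r\le\epsilon/d$ has error at most $\epsilon$, because $\|\nabla f\|_\infty\le1/2$.

**Cost of the policy.** A stage costs $O(m^{d-1}/\rho(r)^2)$. For finite $k$, the two terms of (5) cross at a value of order $\epsilon^{(k-1)/k}$, and $\rho(r)$ grows geometrically on both sides of the crossing. For $k=\infty$, it grows geometrically from $\epsilon/(3d)$. In both cases the total is $O(m^{d-1}\epsilon^{-1/\nu})$.

This is at most $T$ for $\epsilon=(Cm^{d-1}/T)^\nu$. If that value is at least $1$, any output satisfies the theorem.

For the adaptive statement, output $\mathrm{Solve}(\mathcal X,\rho)$ with $\rho=(Cm^d/T)^{1/2}$, or any point if $\rho>1$. By (4), the error is $O(\rho^{2\nu})$. ∎

### Proof of Lemma 1

Let $I$ be the set of $s\in[l-1,u+1]$ for which $y(s)$ is $\zeta$-stationary. By convexity, $I$ is an interval. The derivative at $y(s)$ exceeds $\zeta$ to the right of $I$ and is below $-\zeta$ to its left.

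If the minimizer is an endpoint, $I$ contains a unit interval. Otherwise it contains the $\zeta/L$-neighborhood of the minimizer. Its initial mass is thus at least $\zeta/(4L)\ge e^{-m}$.

Let $N_1$ count the medians in $I$. Let $N_2$ count the medians outside $I$ at which the update goes the wrong way. Each such error has conditional probability at most $e^{-5}<0.01$. By the Azuma–Hoeffding inequality, $N_2\le20m$ except with probability $e^{-m}$.

Every update preserves total mass. A correct update outside $I$ multiplies the mass of $I$ by $3/2$, and any update multiplies it by at least $1/2$. Hence
$$e^{-m}(3/2)^{400m}\,3^{-(N_1+N_2)}\le1.$$
This gives $N_1+N_2\ge146m$, so $N_1>100m$. The medians in $I$ occupy consecutive ranks, so one of the three candidates is $\zeta$-stationary.

The score is $1$-Lipschitz and positively homogeneous in $\hat h$. Evaluated at $\partial_if(y)$, it is the least tolerance for which $y$ is stationary. If the three estimates succeed, the good candidate has estimated score at most $3\zeta$. The returned point is then stationary with tolerance $4\zeta/a=\rho$. ∎

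### Proof of Lemma 2

Consider the point $y$ computed for coordinate $i$. We have $z\in W$, $\|y-z\|_\infty\le3r$ and
$$\sum_j\partial_jf(y)(z_j-y_j)\le f(z)-f(y)\le0.\tag{6}$$
By stationarity in the slice, each term with $j\ne i$ is at least $-\zeta r/(4d)$.

Suppose $\hat h>2\zeta$. Then $\partial_if(y)>\zeta/2$, and (6) gives $z_i-x_i\le r/2$. Thus $z_i\in[x_i-r,x_i+r/2]$ and $|z_i-x_i'|\le3r/4$. The negative case is symmetric, and projecting on $B$ does not increase these distances.

Suppose instead that $|\hat h|\le2\zeta$. Then $|\partial_if(y)|\le3\zeta/a\le\rho$. For $j\ne i$, condition (3) is inherited from the slice unless $|y_j-x_j|=2r$ and the descent direction points away from $x_j$. In that case the $j$-th term of (6) is at least $r|\partial_jf(y)|$. Hence $|\partial_jf(y)|\le\zeta/4+3\zeta/a\le\rho$. ∎

## Appendix B: Proof of Theorem 2

Put $n=d-1$. Here the constants $C,c$ depend only on $d$ and $k$. Let $\mathcal B_j$ be the Euclidean ball of radius $j+1$ about the origin, and let $\operatorname{clip}$ be the projection on $[-1,1]$. When $k=\infty$, all terms $\|x\|^k$ are omitted.

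### The Construction

**Directions.** Start with $V_n=\mathbb R^d$ and $D_n=\{e_1,\dots,e_d\}$. For $j=n,\dots,1$, choose a unit vector $a_j\in V_j$ orthogonal to no element of the finite set $D_j$. For $v\in D_j$, write $\bar v=v/\langle v,a_j\rangle$. Set
$$V_{j-1}=V_j\cap a_j^\perp,\qquad D_{j-1}=\{\bar v-\bar v':v,v'\in D_j\}\setminus\{0\}.$$
By induction, $D_j$ spans $V_j$. Let $u$ be a unit vector spanning the line $V_0$. It is orthogonal to every $a_j$.

**The floor.** Let $U(x)=\|x\|^2+\|x\|^k$ and $\omega(x)=c_0\langle u,x\rangle\chi_0(x)$. Here $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ for $\|x\|\le1/4$, and vanishes for $\|x\|\ge1/2$. Choose $c_0\in(0,1]$ so that $\|\nabla^2\omega\|\le1$.

Let $R_0\ge1$ bound $\|\nabla U\|+\|\nabla\omega\|$ on $\mathcal B_{n+1}$, and define
$$G_j=\frac{4R_{j-1}}{\alpha}\max_{v\in D_j}\|\bar v\|,\qquad R_j=R_{j-1}+G_j,\qquad G=R_n\le C\alpha^{-n}.$$

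**Cross-sections.** Given $q\in\mathbb R^d$, project the $p=|D_j|$ numbers $-\langle\bar v,q\rangle$, $v\in D_j$, on $[-G_j,G_j]$. Sort them as $z_1\le\dots\le z_p$, and put $z_0=-G_j$ and $z_{p+1}=G_j$.

Let $\psi_j(\cdot\,;q)$ be the piecewise linear function with value $z_s$ at the knot $-1+2s/(p+1)$, extended as a constant on each side of $[-1,1]$. It is nondecreasing and $CG$-Lipschitz in its first argument. It is $C$-Lipschitz in $q$.

For $t=(t_0,\dots,t_n)\in[-1,1]\times\mathbb R^n$, define
$$\Gamma_0(x,t)=\nabla U(x)+t_0\nabla\omega(x),\qquad \Gamma_j=\Gamma_{j-1}+\psi_j(t_j;\Gamma_{j-1})\,a_j.$$
The field $\Gamma_n$ will approximate the gradient. The oracle will display instead the masked field
$$M(x,t)=\Gamma_n(x,\tilde t),\qquad \tilde t_j=\operatorname{clip}(t_j)\prod_{l>j}\min\{1,(2-|t_l|)_+\}.$$

For $x\in\mathcal B_{n+1}$, we have $\|\Gamma_j\|\le R_j$, and $M$ is $CG$-Lipschitz in $t$. Moreover, $M$ is unchanged when the $t_j$ are projected on $[-2,2]$. If $|t_j|\ge2$, it does not depend on $t_0,\dots,t_{j-1}$.

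**Random positions.** For small $\delta>0$, set
$$w_0=1,\qquad \ell_j=\delta^2w_{j-1},\qquad w_j=\delta^2\ell_j^2.$$
Thus $w_n=\delta^{6(2^n-1)}$.

Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to $1$. The *nodes* of level $j$ are the points $v\in\ell_j\mathbb Z^d$, with weights $\chi_v(x)=\prod_i\chi((x_i-v_i)/\ell_j)$. Nodes of different levels are treated as distinct.

Each $x$ lies in at most $2^d$ supports per level. Its *owner* at that level is a node of largest weight, with ties broken by a fixed rule. That weight is at least $2^{-d}$.

Give every node an independent variable $\xi_v$, uniform on $[-1,1]$. Let $\sigma\in\{-1,1\}$ be the hidden sign. With sums over level-$j$ nodes, define
$$\theta_j(x)=\delta\ell_j^2\sum_v\xi_v\chi_v(x),\qquad t_j(x)=\frac{\langle a_j,x\rangle-\theta_j(x)}{w_j},\qquad t_0(x)=\sigma.$$
The quantities $|\theta_j|$, $\|\nabla\theta_j\|$ and $\|\nabla^2\theta_j\|$ are at most $C\delta$, so $t_j$ is $(2/w_j)$-Lipschitz. If $v$ owns $x$ and all variables except $\xi_v$ are fixed, then
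$$\mathbb P(|t_j(x)|<2)\le2^{d+1}\delta.\tag{7}$$

**The function.** Write $q_j(x)=\Gamma_j(x,t(x))$ and set
$$\Psi_j(s,x)=\sum_v\chi_v(x)\,\psi_j(s;q_{j-1}(v))+\delta\operatorname{clip}(s),$$
$$\phi_j(x)=w_j\int_0^{t_j(x)}\Psi_j(s,x)\,ds,\qquad F=U+\sigma\omega+\sum_{j=1}^n\phi_j.$$
For small $\delta$, the gradient $\nabla F(x)$ involves only nodes within distance $1/4$ of $x$. Outside $\mathcal B_0$ it does not involve $\sigma$.

**Lemma 3.** *For $x\in\mathcal B_{n+1}$ and all $t,i$, we have $|M_i(x,t)-\Gamma_{n,i}(x,t)|\le\alpha|\Gamma_{n,i}(x,t)|$.*

**Lemma 4.** *If $G^2\delta\le c$, then:*

*(a) $F-\|\cdot\|^k$ is convex and $(CG/w_n)$-smooth, with gradient norm at most $2\|x\|+CG$;*

*(b) $\|\nabla F-q_n\|\le CG\delta$ on $\mathcal B_{n+1}$;*

*(c) $F(x)\ge F(-\sigma c_0u/4)+c_0^2/16$ whenever $\sigma\langle u,x\rangle\ge0$.*

**The oracle.** The objective will be $f(y)=\gamma rF(y/r)$, and we describe queries in the rescaled variable $x=y/r$. On $\mathcal B_n$, let $c_i(x)=M_i(x,t(x))/q_{n,i}(x)$, with $0/0=1$. Elsewhere let $c_i=1$. By Lemma 3, this oracle has distortion $\alpha$.

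Its mean is $h_i=\gamma c_i\partial_iF$. With $g=2\gamma G$, Lemma 4(b) gives
$$|h_i(x)-\gamma M_i(x,t(x))|\le Cg\delta\ \text{ on }\mathcal B_n,\qquad |h_i|\le g\ \text{ on }\mathcal B_{n+1}.\tag{8}$$

**Lemma 5.** *Let $b=\log(1/\delta)$ and $N=Tg^2$. Suppose $g\le1/2$, $G^2\delta\le c$ and $N\le cb^n$. Then for any policy, the laws of the output under $\sigma=1$ and $\sigma=-1$, averaged over $\xi$, are within total variation $1/2$.*

### Proof of the Theorem

Choose $s\in(0,1]$ so that, on $\mathcal X$, the function $s\|y\|^k$ has gradient norm at most $1/4$ and Hessian norm at most $1/2$. It satisfies (2) with modulus $\lambda_0=s2^{2-k}$ [24]. For $k=\infty$ take $\lambda_0=1$.

For a small constant $c_1>0$, set
$$\gamma=c_1\alpha^n\min\{1,\log^n(LT)/T\}^{1/2},\qquad r=(\gamma/s)^{1/(k-1)},\qquad \delta^{6\cdot2^n}=\frac{\gamma}{rL},$$
with $r=1$ if $k=\infty$. Then $r\le1$ and $\gamma/r\le\gamma^{(k-2)/(k-1)}$, where the exponent is read as $1$ for $k=\infty$.

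We first check that $b\ge c\log(LT)$ for $T\ge T_0$. This is immediate if $L\ge T$. Otherwise it follows from $\gamma\le T^{-1/3}$ and $k>2$.

Consequently $G\le Cb^n$, so $G^2\delta$ is as small as required once $T_0$ is large. Also $g\le Cc_1$ and $N\le Cc_1^2b^n$. Thus Lemmas 4 and 5 apply when $c_1$ is small.

By Lemma 4(a), $f$ is the sum of $s\|y\|^k$ and a convex function. On $\mathcal X$, the latter has gradient norm at most $2\sqrt d\,\gamma/r+C\gamma G\le1/4$. Its smoothness constant is at most $C\gamma G/(rw_n)=CGL\delta^6\le L/2$. Hence $f\in\mathcal F(k,\lambda,L)$.

Draw $\sigma$ uniformly. By Lemma 5, $\sigma\langle u,\hat x\rangle\ge0$ with probability at least $1/4$. By Lemma 4(c), the expected error is at least $c\gamma r\ge c\gamma^{2\nu}$. Some fixed $(\sigma,\xi)$ has at least this error. ∎

### Proof of Lemma 3

Say that $q'$ *matches* $q$ on $D$ if $|\langle v,q'-q\rangle|\le\alpha|\langle v,q\rangle|$ for every $v\in D$. Let $\|q\|,\|q'\|\le R_{j-1}$, and write $A(q)=q+\psi_j(s;q)a_j$ for a fixed $s$. For $v\in D_j$,
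$$\langle\bar v,A(q)\rangle=\langle\bar v,q\rangle+\psi_j(s;q),\qquad |\langle\bar v,q\rangle|\le\alpha G_j/4.$$
In particular, the projection in the definition of $\psi_j$ is inactive. We establish two facts.

*(i) If $|s|\ge1$, then $A(q')$ matches $A(q)$ on $D_j$.* Here $\psi_j=\pm G_j$ for both vectors. The two inner products therefore have magnitude at least $3G_j/4$ and differ by at most $\alpha G_j/2$.

*(ii) If $q'$ matches $q$ on $D_{j-1}$, then $A(q')$ matches $A(q)$ on $D_j$ for every $s$.* By the definition of $D_{j-1}$, replacing $q$ by $q'$ multiplies each pairwise difference of the numbers $-\langle\bar v,q\rangle$ by a factor in $[1-\alpha,1+\alpha]$. Since $\alpha<1$, one permutation sorts both lists.

Each interior gap $z_{l+1}-z_l$ thus changes by such a factor. So do the two end gaps, by the estimate in (i). Now $\langle\bar v,A(q)\rangle=\psi_j(s;q)-z_l$, where $l$ is the rank of $v$. This is a combination of gaps whose coefficients share one sign and depend only on $s$ and $l$. This proves (ii).

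If $|t_j|<1$ for all $j\ge1$, then $\tilde t=t$ and the lemma is trivial. Otherwise let $j$ be the largest index with $|t_j|\ge1$. Then $\tilde t_l=\operatorname{clip}(t_l)$ for all $l\ge j$, and clipping does not affect $\psi_l$. Apply (i) at level $j$ and (ii) at levels $j+1,\dots,n$. Since $D_n$ is the standard basis, the lemma follows. ∎

### Proof of Lemma 4

For $|s|\ge1$, we have $\Psi_j(s,x)=(G_j+\delta)\operatorname{sign}s$, which does not depend on $x$. For $|s|<1$,
$$\delta\le\partial_s\Psi_j\le CG\ \text{ off the knots},\qquad \|\nabla_x\Psi_j\|\le CG/\ell_j,\qquad \|\nabla_x^2\Psi_j\|\le CG/\ell_j^2.$$

Put $p=a_j-\nabla\theta_j$. Then
$$\nabla\phi_j=\Psi_j(t_j(x),x)\,p+w_j\int_0^{t_j(x)}\nabla_x\Psi_j\,ds=\Psi_j(t_j(x),x)\,a_j+O(G\delta).$$
On $\mathcal B_{n+2}$, the field $q_{j-1}$ is $(CG/w_{j-1})$-Lipschitz. Replacing $q_{j-1}(v)$ by $q_{j-1}(x)$ in $\Psi_j$ therefore causes an error $O(G\ell_j/w_{j-1})=O(G\delta^2)$. Summing over $j$ gives (b).

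The gradient $\nabla\phi_j$ is Lipschitz. Since $\nabla t_j\ne0$, the value $t_j(x)$ is off the knots for almost every $x$. At such points, with $e=\nabla_x\Psi_j$,
$$\nabla^2\phi_j=\frac{\partial_s\Psi_j}{w_j}pp^\top+pe^\top+ep^\top-\Psi_j\nabla^2\theta_j+w_j\int_0^{t_j}\nabla_x^2\Psi_j\,ds.$$
The last two terms have norm $O(G\delta)$. The first three vanish when $|t_j|>1$. When $|t_j|<1$, completing the square bounds their sum below by
$$-(w_j/\delta)\,ee^\top\succeq-CG^2\delta I.$$
Thus $-CG^2\delta I\preceq\nabla^2\phi_j\preceq(CG/w_j)I$ almost everywhere. Since $\nabla^2(\|x\|^2+\sigma\omega)\succeq I$, part (a) follows.

Finally, $\phi_j(x)=(G_j+\delta)|\langle a_j,x\rangle|+O(G\delta)$. If $\sigma\langle u,x\rangle\ge0$, this gives $F(x)\ge-CG\delta$. At $x=-\sigma c_0u/4$, it gives $F(x)\le c_0^2/8-c_0^2/4+CG\delta$. This proves (c). ∎

### Proof of Lemma 5

We replace the oracle by a simulator and count how often the simulator needs $\sigma$. A point $x$ is a *hit at level $j$* if $|t_j(x)|<2$.

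**The simulator.** For $0\le j\le n-1$, server $j$ receives requests $x$ and returns vectors $(\hat t_0,\dots,\hat t_j)$. Server $0$ returns $\sigma$. A server $j\ge1$ acts as follows.

- If $x$ is not a hit at level $j$, it returns $(0,\dots,0,2\operatorname{sign}t_j(x))$.
- If $x$ is a hit with owner $v$, it obtains a reply $(\hat t_0,\dots,\hat t_{j-1})$, stores it with $x$, and returns it with $t_j(x)$ appended. When an earlier hit of this server lies in $\operatorname{supp}\chi_v$, the reply is copied from the latest such hit. Otherwise the hit is *new*, and the reply is requested from server $j-1$ at $x$.

A query $(x,i)$ of the policy is answered as follows. Put $K=\delta^{1/4}/g^2$.

- Outside $\mathcal B_n$, the true oracle is used.
- In $\mathcal B_n$, a non-hit at level $n$ receives a sign of mean $\gamma M_i(x,t(x))$. This mean depends only on $x$, $i$ and $\operatorname{sign}t_n(x)$.
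- Among the level-$n$ hits in $\mathcal B_n$ with a given owner, the first $\lfloor K\rfloor$ receive fair coins. The next one is sent as a request to server $n-1$. It and all later hits with that owner receive signs of mean $\gamma M_i(x,\hat t)$, where $\hat t$ is that one reply with $t_n(x)$ appended.

**Step 1: the noisy level.** Fix $\sigma$. Let $H_v$ count the level-$n$ hits in $\mathcal B_n$ with owner $v$, and let $Z=\sum_v\min\{1,H_v/K\}$. Server $n-1$ receives at most $Z$ requests. We claim that
$$\mathbb EZ\le2^{d+2}N/b.\tag{9}$$

Let $P$ be the joint law of $\xi$ and the simulated transcript. Let $P_0$ be the law when all queries in $\mathcal B_{n+1}$ receive fair coins instead. All means there are at most $g$ in magnitude, so $\mathrm{KL}(P\|P_0)\le Tg^2=N$.

Split the level-$n$ nodes that own points of $\mathcal B_n$ into $2^d$ classes, by the parities of the coordinates of $v/\ell_n$. Supports within a class are disjoint. Fix a class $\mathcal A$, and let $Z_{\mathcal A}$ be its contribution to $Z$.

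Under $P_0$, the transcript does not involve $(\xi_v)_{v\in\mathcal A}$. Conditional on the transcript and the other variables, the counts $H_v$, $v\in\mathcal A$, are independent. By (7), their means sum to at most $2^{d+1}\delta T$. Using $e^{by/2}\le1+\delta^{-1/2}y$ for $y\in[0,1]$, we obtain
$$\log\mathbb E_{P_0}e^{bZ_{\mathcal A}/2}\le2^{d+1}\delta^{1/2}T/K=2^{d+1}\delta^{1/4}N\le N.$$
The variational inequality $\mathbb E_PY\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^Y$ now gives $\mathbb EZ_{\mathcal A}\le4N/b$. Summing over the classes proves (9).

**Step 2: the remaining levels.** Let $J_j$ count the requests to server $j$ that lie in $\mathcal B_j$. We claim that, for $1\le j\le n-1$,
$$\mathbb EJ_{j-1}\le(3\cdot2^d/b)\,\mathbb EJ_j.\tag{10}$$

Let $v$ be a level-$j$ node owning a point of $\mathcal B_{j-1}$. Its support lies in $\mathcal B_j$, and $\xi_v$ does not affect answers outside $\mathcal B_n$. Let $N_v$ count the requests to server $j$ in this support. Condition on all randomness except $\xi_v$, including the uniform variables used to generate the answers.

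The run depends on $\xi_v$ only through these $N_v$ requests. In particular, whether $N_v\ge1$ is already determined. Until the first hit among them, each request reveals only a sign.

Put $s=\lceil b/2\rceil$. If the first hit occurs within the first $s$ of these requests, it occurs at one of at most $2^s\le2\delta^{-1/2}$ predetermined points. A new hit owned by $v$ must be this first hit. By (7) and Markov's inequality,
$$\mathbb P(v\text{ owns a new hit})\le\mathbb P(N_v>s)+2^{d+2}\delta^{1/2}\,\mathbb P(N_v\ge1)\le\frac3b\,\mathbb EN_v.$$
Each node owns at most one new hit, and $\sum_vN_v\le2^dJ_j$. This proves (10).

Since $J_{n-1}\le Z$, inequalities (9) and (10) give $\mathbb EJ_0\le CN/b^n\le1/4$.

**Step 3: accuracy of the simulation.** Every server receives at most $T/K=N\delta^{-1/4}\le\delta^{-1/2}$ requests. Each reuse of a reply at level $j$ moves it by at most $C\ell_j$. Hence, if the reply used at a query $x$ contains an entry computed by server $l$, that entry was computed at a point $x'$ with
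$$\|x'-x\|\le C\delta^{-1/2}\ell_{l+1}=C\delta^{3/2}w_l.\tag{11}$$
It therefore differs from $t_l(x)$ by at most $\delta$, after projection on $[-2,2]$. The zeros inserted below a non-hit do not affect $M$.

By (8), every simulated mean is thus within $Cg\delta$ of the true one, apart from at most $KZ$ fair coins. For signs with means $y,y'\in[-1/2,1/2]$, the divergence is at most $2(y-y')^2$. The chain rule and (9) give
$$\mathrm{KL}(\text{simulated}\,\|\,\text{true})\le CN\delta^2+2\delta^{1/4}\,\mathbb EZ\le Cb^n\delta^{1/4}.$$
For small $\delta$, Pinsker's inequality bounds the total variation by $1/8$ for each $\sigma$.

**Step 4: coupling.** The field $M(x,t)$ depends on $t_0$ only when $\|x\|<1/2$. By (11), any value of $\sigma$ used at such a point came from a request to server $0$ in $\mathcal B_0$.

Run the simulations for $\sigma=\pm1$ with the same randomness. Their transcripts agree unless $J_0\ge1$, which has probability at most $1/4$. The two true output laws are therefore within $1/4+2\cdot1/8=1/2$. ∎

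## Appendix C: Proof of Theorem 3

Here all constants are absolute. Set
$$m=\lceil3\log(dLT)\rceil,\qquad D=C_1\sqrt d\,m^2,\qquad K=1000D,\qquad \Lambda=100D^2,$$
with $C_1$ large. The hypothesis allows us to assume that $\alpha D^2$ is a sufficiently small constant. Estimates are formed as in Section 3. Their failures add $O(1/T)$ to the expected error, and we assume that they all succeed.

### Preliminaries

Let $\Pi_y(v)$ be the shortest vector in $v+N_{\mathcal X}(y)$, where $N_{\mathcal X}(y)$ is the normal cone of the box. This map is $1$-Lipschitz. It either keeps a coordinate of $v$ or replaces it by zero.

For a diagonal matrix $E$ with entries in $[1-\alpha,1+\alpha]$, and $\alpha\le1/2$,
$$\|\Pi_y(Ev+b)-\Pi_y(v+b)\|\le\alpha\big(2\|b\|+\|\Pi_y(v+b)\|\big).\tag{12}$$
Indeed, the $i$-th difference is at most $\alpha|v_i|$. If $|v_i|>2|b_i|+|\Pi_y(v+b)_i|$, then that coordinate is replaced by zero in both vectors.

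We also use two standard facts about a $\mu$-strongly convex function $\Phi$ with minimizer $z$ on $\mathcal X$.

- Every $g\in\nabla\Phi(y)+N_{\mathcal X}(y)$ satisfies $\langle g,y-z\rangle\ge\mu\|y-z\|^2$.
- After adding a positive multiple of $\|\cdot-w\|^2$ to $\Phi$, the new minimizer is within $\|w-z\|$ of both $w$ and $z$.

A *task* $(Q,x,\tau)$ consists of a known quadratic $Q$ with Hessian $\mu I$, where $\mu\ge2^{-m}L$, a point $x\in\mathbb R^d$, and a tolerance $\tau$. The minimizer $z$ of $f+Q$ on $\mathcal X$ is required to satisfy
$$\mu\|x-z\|\le K\tau,\qquad \|\nabla Q(z)\|\le K\tau.$$
A *solution* is a point $y\in\mathcal X$ with $\|\Pi_y(\nabla f(y)+\nabla Q(y))\|\le\tau$.

If $\tau\ge\sqrt d$, the minimizer of $Q$ on $\mathcal X$ is a solution and no queries are needed. Otherwise put $s_0=\tau/(100m)$.

### A Contraction Step

Suppose $s\ge s_0$, $\|x-z\|\le r:=s/\mu$ and $\|\nabla Q(z)\|\le2K\tau$. We show how to find a point of $\mathcal X$ within $r/10$ of $z$.

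For $\|w-x\|\le2r$, let $Q_w=Q+(\Lambda\mu/2)\|\cdot-w\|^2$. The minimizer $z_w$ of $f+Q_w$ is within $3r$ of both $w$ and $z$. Since $3(\Lambda+1)s\le KDs/2$ and $2K\tau\le KDs/2$, the triple $(Q_w,w,Ds)$ is a task.

Solve it recursively to obtain $y$. Then $\|y-w\|\le4r$ and $\|\nabla Q_w(y)\|\le(K+1)Ds$. Let
$$p=\Pi_y(\nabla f(y)+\nabla Q_w(y)),\qquad g=p-\Lambda\mu(y-w)\in\nabla(f+Q)(y)+N_{\mathcal X}(y).$$
Estimate $h(y)$ within Euclidean distance $s/2000$, and substitute the estimate for $\nabla f(y)$ to obtain $\hat g$. By (12), $\|\hat g-g\|\le s/1000$. Also $\|\hat g\|\le5\Lambda s$.

Since $\langle g,y-w\rangle\le\|p\|^2/(4\Lambda\mu)\le sr/400$, the first standard fact gives
$$\mu\|y-z\|^2\le\langle\hat g,w-z\rangle+0.006\,sr.\tag{13}$$

Start from the ball of radius $2r$ about $x$. Repeatedly take the centroid $w_t$ of the current body, compute $y_t$ and $\hat g_t$, and keep the half-space $\{v:\langle\hat g_t,v-w_t\rangle\le0\}$. A half-space bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume [25].

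After $O(d\log D)$ cuts, no ball of radius $r/(5000\Lambda)$ remains. Hence every $v$ with $\|v-x\|\le r$ satisfies
$$\min_t\,\langle\hat g_t,w_t-v\rangle\le sr/1000.$$
The same conclusion is immediate if some $\hat g_t=0$.

By the minimax theorem, there are convex weights $\pi_t$, determined by the observed data, such that $\sum_t\pi_t\langle\hat g_t,w_t-v\rangle\le sr/1000$ for all such $v$. Taking $v=z$ and averaging (13) gives $\|\sum_t\pi_ty_t-z\|\le r/10$.

### Solving a Task

Starting with $s=K\tau$, apply the contraction and replace $s$ by $\max\{s/10,s_0\}$, until $s=s_0$.

Next set $Q_0=Q$, $\mu_j=2^j\mu$ and $r_j=s_0/\mu_j$, and let $z_j$ minimize $f+Q_j$. For $j=0,\dots,m-1$, contract with $s=s_0$ to obtain $x_j$ within $r_j/10$ of $z_j$. Then set
$$Q_{j+1}=Q_j+(\mu_j/2)\|\cdot-x_j\|^2.$$
The point $z_{j+1}$ is within $r_j/10$ of both $x_j$ and $z_j$. Consequently $\|\nabla Q_j(z_j)\|$ grows by at most $s_0/5$ per round. The hypotheses of the contraction therefore hold throughout.

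Now $\mu_m\ge L$. Let $\hat h$ estimate $h(x_{m-1})$ within Euclidean distance $s_0$, and let $y$ minimize $\langle\hat h,\cdot\rangle+Q_m$ on $\mathcal X$. We show that $y$ is a solution.

With $E=\operatorname{diag}(c_i(x_{m-1}))$, smoothness gives $\|\hat h-E\nabla f(z_m)\|\le3s_0$. Applying (12) at $z_m$ gives $\|\Pi_{z_m}(\hat h+\nabla Q_m(z_m))\|\le4s_0$. Hence $\|y-z_m\|\le4r_m$ and $\|\hat h-E\nabla f(y)\|\le11s_0$. Applying (12) at $y$ then yields
$$\|\Pi_y(\nabla f(y)+\nabla Q_m(y))\|\le24s_0.$$
Finally, $\|y-x_j\|\le4r_m+\sum_{i\ge j}r_i/10\le3r_j$. Thus $\|\nabla Q_m(y)-\nabla Q(y)\|\le3ms_0$. Since $24s_0+3ms_0\le\tau$, the point $y$ solves the task.

### Query Count and Error

A task makes $O(d(m+\log D)\log D)$ recursive calls, each of tolerance at least $D\tau/(100m)$. It makes the same order of vector estimates, each costing $O(d^2m^3/\tau^2)$ queries.

For large $C_1$, the inverse squared tolerances of the recursive calls sum to at most $1/(2\tau^2)$. The total cost is therefore $O(d^3m^5/\tau^2)$.

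Choose $\tau^2=Cd^3m^5/T$ and solve the task with $Q=\tau\|\cdot\|^2/(2\sqrt d)$ and $x=0$. The output satisfies $\|\Pi_y(\nabla f(y))\|\le2\tau$. By (2), its error is at most $2\tau(2\tau/\lambda)^{1/(k-1)}$ for finite $k$, and at most $4\sqrt d\,\tau$ for $k=\infty$. ∎
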